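\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}[thm]{Hypothesis}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\eps{\varepsilon}

\title{Strong feedback saddle points under degenerate noise:\\ a converse to the Zvonkin--Veretennikov theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Verification theorems for feedback games in the strong formulation presuppose that the closed-loop equation has a strong solution. We study when this is true for possibly degenerate diffusions with smooth Lipschitz coefficients, the controls acting in the directions of the noise. If the diffusion matrix has constant rank, every bounded Borel feedback yields a strong solution if and only if a Frobenius bracket condition holds along the uncontrolled paths, in which case the diffusion is elliptic on an invariant manifold. The same condition is necessary and sufficient for all zero-sum games to have a strong feedback saddle point, the data being bounded, Borel, continuous in the controls and subject to Isaacs' condition. When it fails, some H\"older feedback has no strong solution, and some game with $C^\infty$ data and a classical solution of the Bellman--Isaacs equation has no strong saddle point. For analytic coefficients of variable rank, we characterize local pathwise uniqueness outside a thin subset of each leaf. In particular, the Zvonkin--Veretennikov theorem fails for the Grushin diffusion started on its singular line.
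\end{abstract}

\section{Introduction and problem formulation}

The purpose of this paper is to identify the degenerate diffusions over which zero-sum stochastic differential games can be solved by feedback controls, with a state process that is a function of the driving noise.

We fix times $t<T$ and a point $x\in\R^d$. The letter $W$ denotes an $m$-dimensional Brownian motion. The following assumption is in force throughout.

\begin{hyp}\label{H:smooth}
The functions $b:\R\times\R^d\to\R^d$ and $\sigma:\R\times\R^d\to L(\R^m,\R^d)$ are of class $C^\infty$. They are Lipschitz in space, locally uniformly in time.
\end{hyp}

Player $i$ chooses a \emph{feedback control}, that is, a Borel map $z_i:[t,T]\times\R^d\to U_i$, where $U_i$ is a compact subset of a Euclidean space. With $u_i(s)=z_i(s,y(s))$, the state starts from $y(t)=x$ and obeys
\begin{equation}\label{state}
dy(s)=b(s,y(s))\,ds+\sigma(s,y(s))\big(\vartheta(s,y(s),u_1(s),u_2(s))\,ds+dW_s\big).
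\end{equation}
Player 1 maximizes, and Player 2 minimizes,
\begin{equation}\label{payoff}
J(z_1,z_2)=\E\Big\{\int_t^T l(s,y(s),u_1(s),u_2(s))\,ds+g(y(T))\Big\}.
\end{equation}
For a row vector $p$, the current value Hamiltonian is
\[
H_{CV}(s,y,p,u_1,u_2)=p\,\big(b(s,y)+\sigma(s,y)\vartheta(s,y,u_1,u_2)\big)+l(s,y,u_1,u_2).
\]

\begin{dfn}\label{D:game}
A \emph{game} is a choice of $U_1,U_2$ and of bounded Borel functions $\vartheta,l,g$, with $\vartheta$ and $l$ continuous in $(u_1,u_2)$, which satisfies Isaacs' condition
\[
\inf_{u_2}\sup_{u_1}H_{CV}=\sup_{u_1}\inf_{u_2}H_{CV}=:H(s,y,p).
\]
A \emph{control problem} is a game in which $U_1$ is a single point.
\end{dfn}

The Bellman--Isaacs equation of a game is
\begin{equation}\label{BI}
\partial_sv+\tfrac12\operatorname{Tr}[\sigma^\top\partial_{yy}v\,\sigma]+H(s,y,\partial_yv)=0,\qquad v(T,\cdot)=g.
\end{equation}
Once the feedbacks are chosen, \eqref{state} becomes a \emph{closed-loop equation}
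\begin{equation}\label{loop}
dy(s)=b(s,y(s))\,ds+\sigma(s,y(s))\big(\theta(s,y(s))\,ds+dW_s\big),\qquad y(t)=x,
\end{equation}
with a bounded Borel $\R^m$-valued function $\theta$. By Girsanov's theorem it has a weak solution, unique in law, so $J$ is defined for every pair of feedbacks.

\begin{dfn}
A pair $(z_1^\star,z_2^\star)$ is a \emph{saddle point} if
$J(z_1,z_2^\star)\le J(z_1^\star,z_2^\star)\le J(z_1^\star,z_2)$
for all feedbacks $z_1,z_2$. The saddle point is \emph{strong} if its closed-loop equation has a strong solution.
\end{dfn}

Extending Friedman's work \cite{Friedman}, Ciccarella and Russo \cite[Theorem 3.23]{CR} obtain a strong saddle point from a suitable $C^{0,1}$ solution of \eqref{BI}. The form of \eqref{state} is the structural condition in item 2 of their Hypothesis 3.13, with an added drift $b$. Their theorem allows $\sigma$ to degenerate, but it assumes that all Borel feedbacks give a unique strong solution \cite[Hypothesis 3.5]{CR}. For non-degenerate $\sigma$ this is the theorem of Zvonkin and Veretennikov \cite{Zvonkin,V81,V82}. For degenerate $\sigma$ they check it in a scalar case where $\sigma$ has a single zero \cite[Proposition 3.27]{CR}. The reach of the method thus depends on knowing for which degenerate diffusions the Zvonkin--Veretennikov theorem holds.

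To answer this, let $\sigma_j$ be the columns of $\sigma$ and consider the vector fields on $\R^{1+d}$
\[
A_0=\partial_s+\Big(b-\tfrac12\sum_{j=1}^m(\partial_y\sigma_j)\sigma_j\Big)\cdot\nabla,\qquad A_j=\sigma_j\cdot\nabla\quad(1\le j\le m).
\]
Let $\mathcal D(s,y)$ be the range of $\sigma(s,y)$. The \emph{Frobenius condition} at $(s,y)$ is
\begin{equation}\label{Frob}
[A_i,A_j](s,y)\in\mathcal D(s,y),\qquad 0\le i\le m,\quad 1\le j\le m.
\end{equation}
We write $X$ for the uncontrolled diffusion, which solves \eqref{loop} with $\theta=0$, and we set $\bar X_s=(s,X_s)$.

\begin{thm}\label{T:main}
Assume Hypothesis \ref{H:smooth} and suppose that $\sigma$ has constant rank. The following are equivalent.
\begin{enumerate}
\item[(i)] Almost surely, \eqref{Frob} holds at $\bar X_s$ for all $s\in[t,T]$.
\item[(ii)] For every bounded Borel $\theta$, equation \eqref{loop} has a pathwise unique strong solution.
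\item[(iii)] For every bounded H\"older continuous $\theta$, equation \eqref{loop} has a strong solution.
\item[(iv)] Every game has a strong saddle point.
\item[(v)] Every control problem has an optimal control--state pair adapted to $W$.
\end{enumerate}
If (i) fails, then (iv) and (v) fail for some $C^\infty$ data for which \eqref{BI} has a $C^\infty$ solution.
\end{thm}

Under (i) the diffusion moves locally on a manifold on which it is elliptic. In constant rank, therefore, the Zvonkin--Veretennikov theorem holds only when it reduces to the elliptic case. H\"ormander's condition does not help: if it holds at $(t,x)$ and the rank is less than $d$, there is always a counterexample.

Both directions are proved for $\sigma$ of variable rank, in Theorems \ref{T:pos} and \ref{T:neg}. The second shows that a loss of ellipticity on a single hypersurface can destroy strong existence. For analytic coefficients, the two theorems decide local pathwise uniqueness at all points outside a thin exceptional set (Theorem \ref{T:analytic}). We do not classify the points of that set, nor general $C^\infty$ coefficients of variable rank. Our counterexamples depend on time, and their H\"older exponent is not optimized.

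Three lines of earlier work are relevant.

The first obtains strong solutions of degenerate equations from regularity of the drift. Veretennikov \cite{V84} assumes smoothness in the degenerate variables. For kinetic equations and chains, suitable H\"older exponents suffice \cite{CdR,CHM}. Chen and Hao \cite{CH} recently reached the exponent $1/2$ for forces depending on the position only, and they expect it to be optimal. Drifts with a jump across a hypersurface are treated in \cite{LST}. All these are sufficient conditions on the drift. Here the feedback is arbitrary and the condition bears on the noise.

The second line consists of equations without strong solutions. Tsirelson's drift \cite{Tsirelson} is bounded but depends on the past. For additive elliptic noise, Hess-Childs and Rowan \cite{HR} and Luo and Zhao \cite{LZ} found Markovian examples, whose drifts are necessarily unbounded. The work \cite{HR} is the closest to ours. From it we take the plan of using a random drift that acts at finer and finer scales near the initial time, of separating two solutions by central limit fluctuations, and of passing from this instability to non-uniqueness. What we add is a geometric mechanism that achieves the separation with a bounded drift in the range of $\sigma$. Examples arising from controlled diffusion coefficients appear in \cite{CoxR,WZ}.

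The third line solves games in the weak formulation by backward equations, following Hamad\`ene and Lepeltier \cite{HL}. We use that method to pass from (ii) to (iv) and (v), so no solution of \eqref{BI} has to be assumed.

The mechanism is the following. Let $\lambda$ be a covector field with $\lambda\sigma=0$. The diffusion needs a time of order $r^2$ to cross a cell of width $r$ and of thickness $r^2$ in the direction $\lambda$. A feedback with independent signs on such cells therefore distinguishes two solutions whose $\lambda$-distance is only $r^2$. It pushes them apart, along $\mathcal D$, by much more than $r^2$. A bracket not annihilated by $\lambda$ turns this displacement into a new and larger $\lambda$-distance, and the procedure is repeated at the next scale.

Section \ref{S:prel} collects the tools from stochastic calculus. Section \ref{S:loop} treats the closed-loop equation and proves that (i), (ii) and (iii) are equivalent. Its core is Lemma \ref{L:fund}. Sections \ref{S:game} and \ref{S:control} deal with (iv) and (v).

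\section{Preliminaries and stochastic calculus}\label{S:prel}

We denote by $\mathcal V$ the smallest set of vector fields that contains $A_1,\dots,A_m$ and is stable under $V\mapsto[A_i,V]$ for $0\le i\le m$. Its elements have no time component, and we regard them as $\R^d$-valued. Covectors are row vectors.

\subsection{Concept of solution}

A solution is \emph{strong} if it is adapted to the augmented filtration of $W$. We say that \emph{local uniqueness} holds at a point of $\R^{1+d}$ if, for every bounded Borel $\theta$, any two solutions started there and driven by the same Brownian motion a.s.\ agree on a random right neighbourhood of the initial time.

\begin{lem}\label{L:Girs}
Let $\theta$ be bounded and Borel. Then \eqref{loop} has a weak solution on $[t,T]$, the law of $(y,W)$ is unique, and the law of $y$ is equivalent to that of $X$. A strong solution exists if and only if pathwise uniqueness holds.
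\end{lem}

\begin{proof}
Given a solution, $B=W+\int_t^\cdot\theta(s,y(s))\,ds$ is a Brownian motion under an equivalent probability, and $y$ solves the uncontrolled equation driven by $B$. So $y$, $W$ and the density are fixed functionals of $B$. Reversing the change of measure gives existence. If one solution has the form $y=F(W)$, then every solution has this form, because the joint law is the same (compare \cite{Cherny}). The converse is the Yamada--Watanabe theorem.
\end{proof}

\begin{thm}[Veretennikov \cite{V81,V82}]\label{T:Ver}
An It\^o equation with a bounded Borel drift and a square, bounded, Lipschitz, uniformly non-degenerate diffusion matrix has a pathwise unique strong solution.
\end{thm}

By the usual localization, two solutions of an equation that has such coefficients in an open set agree until they leave that set.

\begin{lem}\label{L:inv}
Let $M$ be a smooth embedded submanifold of $\R^{1+d}$ containing $(t,x)$. Suppose that $A_0,\dots,A_m$ are tangent to $M$ at every point of $M\cap\{s\ge t\}$. Then, for any solution of \eqref{loop}, $(s,y(s))\in M$ up to a stopping time strictly larger than $t$.
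\end{lem}

\begin{proof}
Since $A_0$ is tangent to $M$, there are local coordinates $(s,\zeta,\zeta')$ with $M=\{\zeta'=0\}$. On $M\cap\{s\ge t\}$ we have $A_i\zeta'=0$ for $i\ge0$ and $A_jA_j\zeta'=0$ for $j\ge1$. Hence the It\^o coefficients of $\zeta'(s,y(s))$ are $O(|\zeta'|)$. Gronwall's lemma gives $\zeta'=0$ until the exit from a smaller chart.
\end{proof}

\subsection{The stochastic flow}

Let $B$ be a Brownian motion on $[t,\infty[$ under $\P$. Let $\Phi_s(y)$ solve the uncontrolled equation driven by $B$ and started from $y$ at time $t$, and take $X_s=\Phi_s(x)$. Almost surely, the $\Phi_s$ are smooth diffeomorphisms and $\Phi_s^{-1}(y)$ is jointly continuous. Moreover, $\Phi_s(y)$ and its space derivatives are H\"older in $s$ of every order less than $1/2$, locally uniformly in $y$ \cite[Chapter 4]{Kunita}. We put
\[
\Psi_s=\partial_y\Phi_s(x),\qquad G_s(y)=(\partial_y\Phi_s(y))^{-1}\sigma(s,\Phi_s(y)),\qquad G_s=G_s(x),
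\]
and $F_V(s)=\Psi_s^{-1}V(\bar X_s)$ for $V\in\mathcal V$. The columns of $G_s$ are the vectors $F_{A_j}(s)$.

With $B^0_s=s$, It\^o's formula gives $dF_V=\sum_{i=0}^mF_{[A_i,V]}\circ dB^i$. Write $B_{s,s'}=B_{s'}-B_s$, and let $\mathbb B^{ji}_{s,s'}=O(|s'-s|^{0.9})$ be the iterated Stratonovich integrals. Almost surely, for each $\gamma>0$ and $V\in\mathcal V$, uniformly for $s<s'$ in a compact interval,
\begin{align}
X_{s'}-X_s&=\sigma(\bar X_s)B_{s,s'}+O(|s'-s|^{1-\gamma}),\label{Taylor1}\\
F_V(s')-F_V(s)&=\sum_{i=0}^mF_{[A_i,V]}(s)B^i_{s,s'}+\sum_{i,j=1}^mF_{[A_j,[A_i,V]]}(s)\mathbb B^{ji}_{s,s'}+O(|s'-s|^{1.4}).\label{Taylor2}
\end{align}
These are the pathwise Taylor expansions for Stratonovich equations \cite[Chapters 8 and 9]{FH}.

Suppose that, on some time interval, $\theta$ is smooth with bounded derivatives and $X'$ solves
\begin{equation}\label{second}
dX'_s=b(s,X'_s)\,ds+\sigma(s,X'_s)\big([\theta(s,X'_s)-\theta(s,X_s)]\,ds+dB_s\big).
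\end{equation}
Then $\eta_s=\Phi_s^{-1}(X'_s)-x$ solves the ordinary differential equation
\begin{equation}\label{ODE}
\dot\eta_s=G_s(x+\eta_s)\big[\theta(s,\Phi_s(x+\eta_s))-\theta(s,X_s)\big].
\end{equation}
Indeed, if $\eta$ solves \eqref{ODE}, the It\^o--Wentzell formula shows that $\Phi_s(x+\eta_s)$ solves \eqref{second}, whose solution is unique and does not explode.

\subsection{Two path properties}

Here we assume $t\le0$. The first lemma is a form of Norris' lemma, proved by the pathwise method of Hairer and Pillai \cite{HP}.

\begin{lem}\label{L:Norris}
Almost surely the following holds. If a covector $\mu_0$ satisfies $\mu_0F_V(0)\ne0$ for some $V\in\mathcal V$, there is an integer $K$ such that
\[
\max_{s\le u\le2s}|\mu G_u|\ge s^K\qquad\text{whenever } 0<s\le 1/K \text{ and } |\mu-\mu_0|\le1/K.
\]
\end{lem}

\begin{proof}
Almost surely, for all small $\delta=2^{-n}$ and all $1\le i\le m$, every subinterval of $[0,1]$ of length $\delta^{0.9}$ contains an interval $[u,u+\delta]$ with
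\begin{equation}\label{rough}
|\delta^{-1/2}B_{u,u+\delta}-e_i|_{\ell^1}\le1/2.
\end{equation}
This follows from the Borel--Cantelli lemma, since the probability of failure is at most $C\delta^{-1}\exp(-c\delta^{-0.1})$.

Suppose the conclusion is false. Then there are $s_K\to0$ and $\mu_K\to\mu_0$ with $\max_{[s_K,2s_K]}|\mu_KG|<s_K^K$. Put $\|V\|=\max_{[s_K,2s_K]}|\mu_KF_V|$, and call $V$ \emph{negligible} if $\|V\|=O(s_K^L)$ for every $L$. The fields $A_1,\dots,A_m$ are negligible.

Let $V$ be negligible and take a dyadic $\delta$ comparable to $s_K^L$, with $L\ge2$. Let $Q=\max_{i\ge1}\|[A_i,V]\|$ be attained at the index $i$ and the time $u_0$. Choose $[u,u+\delta]\subset[s_K,2s_K]$ satisfying \eqref{rough}, with $|u-u_0|\le\delta^{0.9}$. By \eqref{Taylor2} and H\"older continuity,
\[
\delta^{1/2}\big(Q/2-C\delta^{0.4}\big)\le2\|V\|+C\delta^{0.9}.
\]
As $L$ is arbitrary, $[A_i,V]$ is negligible for all $i\ge1$, and hence so is $[A_j,[A_i,V]]$ for $i,j\ge1$. A second use of \eqref{Taylor2} gives
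\[
\delta\,\|[A_0,V]\|\le C\Big(\|V\|+\sum_{i\ge1}\|[A_i,V]\|+\sum_{i,j\ge1}\|[A_j,[A_i,V]]\|+\delta^{1.4}\Big),
\]
so $[A_0,V]$ is negligible too. Thus all of $\mathcal V$ is negligible. Letting $K\to\infty$ we get $\mu_0F_V(0)=0$ for all $V\in\mathcal V$, a contradiction.
\end{proof}

For a smooth function $\phi$ and an interval $I$, let $\mathfrak m(I,r)$ be the Lebesgue measure of $\{s\in I:|\phi(\bar X_s)|\le r\}$.

\begin{lem}\label{L:occ}
Suppose that $t=0$, $\phi(0,x)=0$ and $(\partial_y\phi\,\sigma)(0,x)\ne0$. Almost surely there is $\delta>0$ such that the following holds.
\begin{enumerate}
\item For each $\gamma\in\,]0,1/2[$, we have $\mathfrak m(I,r)\le C_\gamma\,r|I|^{1/2-\gamma}$ for all $I\subset[0,\delta]$ and $r>0$.
\item We have $\mathfrak m([2s^{1.001},s],r)\ge rs$ whenever $0<s\le\delta$ and $0<r\le s^3$.
\end{enumerate}
\end{lem}

\begin{proof}
After an equivalent change of measure, and up to a positive stopping time, $\phi(\bar X_s)$ is a real Brownian motion started at $0$ and run with a clock whose derivative is bounded above and below. Its local time $L^a_u$ is jointly H\"older of every order less than $1/2$. Also $L^0_u=u^{1/2+o(1)}$ as $u\to0$, since $L^0$ has the law of the running maximum (see \cite[Section 3.6]{KS}). Up to constants, $\mathfrak m(I,r)$ is the integral over $|a|\le r$ of the increment of $L^a$ on the image of $I$ by the clock. This gives item 1. For $I=[2s^{1.001},s]$ the increment of $L^0$ is $s^{1/2+o(1)}$, and that of $L^a$ differs from it by $O(s^{1.2})$ when $|a|\le s^3$. This gives item 2.
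\end{proof}

\section{The closed-loop equation}\label{S:loop}

\subsection{Basic setting and statements}

No assumption on the rank of $\sigma$ is made before Section \ref{S:class}.

\begin{dfn}
A point $(s_0,y_0)$ is a \emph{leaf point} if it lies on a smooth embedded submanifold $M\subset\R^{1+d}$ whose tangent space is $\R A_0\oplus\mathcal D$ at every point of $M\cap\{s\ge s_0\}$.
\end{dfn}

\begin{thm}\label{T:pos}
Local uniqueness holds at every leaf point. If, almost surely, $\bar X_s$ is a leaf point for all $s\in[t,T[$, then \eqref{loop} has a pathwise unique strong solution for every bounded Borel $\theta$.
\end{thm}

The opposite situation is described by the next hypothesis.

\begin{hyp}\label{H:neg}
There are a time $t_0\in[t,T[$, a covector field $\lambda$ and a function $\phi$, both in $C_c^\infty(\R^{1+d})$, and an event $\Omega_0$ of positive probability on which the following holds.
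\begin{enumerate}
\item $\sigma(\bar X_{t_0})\ne0$, and $(\lambda V)(\bar X_{t_0})\ne0$ for some $V\in\mathcal V$.
\item $|(\lambda\sigma)(\bar X_s)|\le C|\phi(\bar X_s)|$ for $s$ in a random right neighbourhood of $t_0$.
\end{enumerate}
In addition, one of two cases occurs.
\begin{description}
\item[Case $\nu=0$:] $\phi\equiv0$.
\item[Case $\nu=1$:] $t_0=t$, $\phi(t,x)=0$ and $(\partial_y\phi\,\sigma)(t,x)\ne0$.
\end{description}
\end{hyp}

\begin{thm}\label{T:neg}
Under Hypothesis \ref{H:neg} there is a H\"older continuous $\theta$, with $|\theta|\le1$, for which \eqref{loop} has no strong solution and pathwise uniqueness fails. This $\theta$ vanishes for $s\le t_0$ and has bounded derivatives of all orders on $[t_0+\delta,\infty[\,\times\R^d$ for each $\delta>0$. If $t_0=t$, local uniqueness fails at $(t,x)$.
\end{thm}

\begin{rem}\label{R:ex}
In these examples $\lambda$ and $\phi$ are cut off away from $(t,x)$.
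\begin{enumerate}
\item Suppose that $\sigma$ has constant rank less than $d$ and that $\mathcal V$ spans $\R^d$ at $(t,x)$. Then Hypothesis \ref{H:neg} holds with $\nu=0$, $t_0=t$ and any $\lambda$ that annihilates $\mathcal D$ and is nonzero at $(t,x)$. This covers kinetic equations and Brownian motion on the Heisenberg group.
\item For the Grushin diffusion, $d=m=2$, $b=0$ and $\sigma=\operatorname{diag}(1,y_1)$. If $x_1=0$, Hypothesis \ref{H:neg} holds with $\nu=1$, $\phi=y_1$, $\lambda=(0,1)$ and $V=[A_1,A_2]$. Here $\sigma(\bar X_s)$ is invertible for almost every $s$.
\item Suppose that $[A_i,A_j]=\sum_{k\ge1}c_{ij}^kA_k$ with smooth functions $c_{ij}^k$. By Hermann's theorem \cite{Hermann}, a finitely generated involutive module of vector fields has an integral manifold through every point, so all points are leaf points. An example is $d=m=1$, $b=0$ and $\sigma=\sigma(y)$, where $[A_0,A_1]=\frac12\sigma\sigma''A_1$. For smooth $\sigma$, the zero set in \cite[Proposition 3.27]{CR} may thus be arbitrary.
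\item If $b=Ly$ is linear and $\sigma$ is constant, \eqref{Frob} says that $L\mathcal D\subset\mathcal D$.
\end{enumerate}
\end{rem}

\begin{proof}[Proof of Theorem \ref{T:pos}]
By Lemma \ref{L:inv}, a solution started at a leaf point stays in $M$ for a positive time. Take coordinates $(s,\zeta)\in\R^{1+n}$ on $M$. If $n=0$ there is nothing more to prove. Otherwise $\zeta$ solves an equation with a bounded Borel drift and a smooth $n\times m$ diffusion matrix of rank $n$. Complete this matrix by $m-n$ constant rows $\Sigma$, so that it becomes invertible at the starting point. Then $(\zeta,\Sigma W)$ locally solves an equation covered by Theorem \ref{T:Ver}. This proves local uniqueness.

Now let $y,y'$ solve \eqref{loop} with the same $W$, and put $S=\inf\{s:y(s)\ne y'(s)\}\wedge T$. On $\{S<T\}$, the point $(S,y(S))=(S,y'(S))$ is a.s.\ a leaf point, by the equivalence of laws in Lemma \ref{L:Girs}. Conditionally on this point, the processes after $S$ are two solutions started there and driven by the same Brownian motion. They agree for a positive time, which contradicts the definition of $S$. So $S=T$ a.s., and Lemma \ref{L:Girs} gives strong existence.
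\end{proof}

\subsection{A random feedback}

In this subsection and the next two we prove Theorem \ref{T:neg}. We translate time so that $t_0=0$. The function $\theta$ is drawn at random, independently of $B$, under a probability $\mathbf P$. Set
\[
s_k=\exp(-1.001^k),\qquad \eps_k=\exp(-0.99^{-k}).
\]
Then $s_{k+1}=s_k^{1.001}$, $\eps_{k-1}=\eps_k^{0.99}$ and $s_{k+1}=\eps_k^{o(1)}$. We only use $k\ge k_1$, where $k_1$ is so large that $4s_{k+1}\le s_k<T$.

\emph{Stage} $k$ is the interval $[s_{k+1},s_k]$, and on it we write $\eps=\eps_k$. Its \emph{first phase} is $[s_{k+1},2s_{k+1}]$ and its \emph{second phase} is $[2s_{k+1},s_k]$. The first phase will give the difference of two solutions a component along $\lambda$. The second will use that component to enlarge the difference. Put
\[
h=\eps^{82},\qquad \pi=\eps^{-1}h^{1-\nu/2}.
\]
Each phase has a cell size $r$, a margin $q$, a time step $\tau$ and an amplitude $a$:
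\[
\begin{array}{l|cccc}
 & r & q & \tau=q^4r^2 & a\\ \hline
\text{first phase} & \eps^{1003} & \eps^{10} & \eps^{2046} & \eps\\
\text{second phase} & \eps^{514} & \eps^{80} & \eps^{1348} & \eps^{990}(\tau\pi r^\nu)^{-1/2}
\end{array}
\]
In the second phase $a=\eps^{39}$ if $\nu=1$, and $a=\eps^{275.5}$ if $\nu=0$.

Cut each phase into consecutive \emph{steps} $[u,u+\tau]$, leaving a remainder shorter than $\tau$. Group the steps of the second phase into \emph{blocks} of $\lfloor h/\tau\rfloor$ consecutive steps, the last block possibly being shorter. \emph{Mark} each block independently with probability $\pi$.

We fix three smooth cutoff functions.
\begin{itemize}
\item $\psi\ge0$ has compact support in $]0,1[$ and integral $1$.
\item $\chi:\R\to[0,1]$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.
\item $\beta_q:\R\to[0,1]$ is $1$-periodic, vanishes near $\Z$, equals $1$ at distance at least $q$ from $\Z$, and satisfies $|\beta_q'|\le2/q$.
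\end{itemize}

For each step $[u,u+\tau]$, independently, draw shifts $S_0,\dots,S_d$ uniform on $[0,1]$ and signs $(\xi_n)_{n\in\Z^{d+1}}$ uniform on $\{-1,1\}^m$, all independent. Put $\zeta_i(y)=y_i/r+S_i$ for $1\le i\le d$. The integer parts of these functions divide $\R^d$ into cubes of side $r$. Let $c(y)$ be the centre of the cube containing $y$, and put
\[
\zeta_0(y)=\begin{cases}S_0&\text{in the first phase,}\\ S_0+r^{-2}\lambda(u,c(y))\,y&\text{in the second phase.}\end{cases}
\]
The \emph{cells} are the level sets of $\lfloor\zeta(y)\rfloor\in\Z^{d+1}$. The weight $w(y)$ is $1$ in the first phase, $\chi(\phi(u,y)/r)$ in a marked block, and $0$ in an unmarked block. On the step we define
\begin{equation}\label{theta}
\Xi(y)=\xi_{\lfloor\zeta(y)\rfloor}\prod_{i=0}^d\beta_q(\zeta_i(y)),\qquad
\theta(s,y)=a\,\psi\Big(\frac{s-u}{\tau}\Big)\,w(y)\,\Xi(y).
\end{equation}
At times that belong to no step we put $\theta=0$.

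Since $\Xi$ vanishes near the faces of the cells, every realization of $\theta$ has bounded derivatives of all orders away from $s=0$. On stage $k$ we have $|\theta|\le C\eps$ and $|\nabla_{s,y}\theta|\le Ca/\tau\le C\eps^{-2045}$. As $\theta$ vanishes at the ends of each stage, it is globally H\"older of order $1/2046$. Increasing $k_1$, we may assume $|\theta|\le1$.

\subsection{The fundamental lemma}

Let $\mathcal S_k=\{\eta\in\R^d:\eps_k^{1002}\le|\eta|\le\eps_k^{998}\}$. In the next statement the Brownian path is frozen and only $\theta$ is random.

\begin{lem}\label{L:fund}
For almost every $\omega\in\Omega_0$ there is $k_0$ with the following property. For $k\ge k_0$ and any given $\eta_{s_{k+1}}\in\mathcal S_k$, with $\mathbf P$-probability at least $1-\eps_k^{1/2}$, the solution of \eqref{ODE} exists on $[s_{k+1},s_k]$ and satisfies $\eta_{s_k}\in\mathcal S_{k-1}$.
\end{lem}

\begin{proof}
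Fix $\omega\in\Omega_0$ for which the almost sure statements of Section \ref{S:prel} hold. Constants may depend on $\omega$, and $k$ is large. We write $\alpha\lesssim\alpha'$ if, for every $\gamma>0$, we have $\alpha\le\eps^{-\gamma}\alpha'$ for all $k$ beyond a threshold that depends only on $\gamma$ and $\omega$. We write $\approx$ when both inequalities hold. This notation absorbs constants, powers of $s_{k+1}$, and arbitrarily small losses in H\"older exponents. An event is \emph{likely} if its complement has $\mathbf P$-probability $\lesssim\eps$. Finally, put $\mu_s=\lambda(\bar X_s)\Psi_s$, so that $\mu_sG_s=(\lambda\sigma)(\bar X_s)$.

\medskip
\noindent\emph{1. Counting the steps that matter.}
Every step of the first phase is called \emph{live}. A step $[u,u+\tau]$ of the second phase is \emph{live} if its block is marked and $|\phi(\bar X_u)|\le3r$. It is \emph{full} if moreover $|\phi(\bar X_u)|\le r$.

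Let $n_j$ and $n_j'$ count the steps of block $j$ with $|\phi(\bar X_u)|\le3r$ and $|\phi(\bar X_u)|\le r$ respectively. The oscillation of $\phi(\bar X)$ is $\lesssim\sqrt\tau=q^2r$ on a step and $\lesssim\sqrt h$ on a block. We claim that
\begin{equation}\label{count}
\sum_jn_j\approx\sum_jn_j'\approx\frac{r^\nu}{\tau},\qquad
\max_jn_j\lesssim\frac{r^\nu h^{1-\nu/2}}{\tau},\qquad
\#\{j:n_j>0\}\lesssim h^{\nu/2-1}.
\end{equation}
This is immediate for $\nu=0$. For $\nu=1$, the first two estimates follow from Lemma \ref{L:occ} at the levels $4r$ and $r/2$. The third follows from item 1 of that lemma, because $|\phi(\bar X)|\lesssim\sqrt h$ throughout any block with $n_j>0$.

So the numbers of live and of full steps in the second phase have mean $\approx\pi r^\nu/\tau$. Their variances are at most $\max_jn_j$ times their means, hence $\lesssim\eps(\pi r^\nu/\tau)^2$. The mean number of blocks containing a live step is $\lesssim\eps^{-1}$. By the inequalities of Chebyshev and Markov, it is likely that at most $\eps^{-2}$ blocks contain a live step and that
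\begin{equation}\label{variances}
\sum_{\text{first phase}}(a\tau)^2\approx\eps^{2048},\qquad
\sum_{\text{live, second phase}}(a\tau)^2\approx\sum_{\text{full}}(a\tau)^2\approx\eps^{1980}.
\end{equation}
From now on we condition on marks with these properties.

\medskip
\noindent\emph{2. A comparison walk.}
Call a live step $[u,u+\tau]$ \emph{regular} if the solution exists up to time $u$, if $|\eta_u|\le2\eps^{989}$, and if
\begin{equation}\label{sep}
|\eta_u|\ge\tfrac12\eps^{1002}\quad\text{(first phase)},\qquad
|\mu_u\eta_u|\ge\tfrac12\eps^{1027}\quad\text{(second phase)}.
\end{equation}
Regularity is determined by the earlier steps. On a regular step put $y=x+\eta_u$, so that $\Phi_u(y)-X_u=\Psi_u\eta_u+O(|\eta_u|^2)$.

The points $X_u$ and $\Phi_u(y)$ lie in different cells, whatever the shifts. In the first phase their distance exceeds $\sqrt d\,r$. In the second phase, if they share a cube with centre $c$, then
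\[
|\lambda(u,c)(\Phi_u(y)-X_u)|\ge\tfrac12\eps^{1027}-C(r|\eta_u|+|\eta_u|^2)>\eps^{1028}=r^2,
\]
so their values of $\zeta_0$ differ by more than $1$.

On each live step, let $\xi$ be the sign of the cell of $X_u$. Let $\xi'$ be the sign of the cell of $\Phi_u(y)$ if the step is regular, and an auxiliary independent sign otherwise. Given the earlier steps, $(\xi,\xi')$ is uniform on $\{-1,1\}^{2m}$. These pairs are therefore i.i.d. Define a walk $\bar\eta$ that starts from $\eta_{s_{k+1}}$, has the increment
\[
\bar\Delta=a\tau\,w(X_u)\,G_u(\xi'-\xi)
\]
on each live step, and is constant elsewhere. Its coefficients are deterministic.

\medskip
\noindent\emph{3. The error in one step.}
Consider a step with $|\eta_u|\le2\eps^{989}$. Put $y=x+\eta_u$ and $Y_s=x+\eta_s$. Since $|\theta|\le Ca$, the solution continues through the step and $|Y_s-y|\le Ca\tau$. In the second phase, the points $X_s$, $\Phi_s(y)$ and $\Phi_s(Y_s)$ stay within distance $o(r)$ of $X_u$. If the step is not live, $w$ vanishes at these points, so $\eta$ is constant on the step.

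Now let the step be regular. Put $\Lambda=0$ in the first phase and $\Lambda=\lambda(\bar X_u)$ in the second. By item 2 of Hypothesis \ref{H:neg}, $|\Lambda\sigma(\bar X_u)|\le Cr$. Introduce the norm
\[
\|v\|=r^{-1}|v|+r^{-2}|\Lambda v|.
\]
For all $y_1,y_2$ in the first phase, and for $y_1,y_2$ within distance $r$ of $X_u$ in the second,
\begin{equation}\label{Lip}
|(w\Xi)(y_1)-(w\Xi)(y_2)|\le Cq^{-1}\|y_1-y_2\|.
\end{equation}
To see this, note first that $w$ is $C/r$-Lipschitz. If the two points share a cube, then $|\zeta(y_1)-\zeta(y_2)|\le C\|y_1-y_2\|$, since $|\lambda(u,c)-\Lambda|\le Cr$ in the second phase, and $\Xi$ is a $C/q$-Lipschitz function of $\zeta$. If they do not, some $\zeta_i$ with $i\ge1$ takes an integer value between them. Both values of $|\Xi|$ are then at most $C|y_1-y_2|/(qr)$.

We need two displacement bounds for $s\in[u,u+\tau]$:
\begin{equation}\label{displ}
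\|X_s-X_u\|+\|\Phi_s(y)-\Phi_u(y)\|\lesssim q^2,\qquad
\|\Phi_s(Y_s)-\Phi_s(y)\|\le Ca\tau/r.
\end{equation}
For the part $r^{-1}|v|$ of the norm they follow from the regularity of the flow. The other part is present only in the second phase, where $|\eta_u|\le r$. By \eqref{Taylor1} and the time regularity of $\partial_y\Phi$, both increments in the first bound equal $\sigma(\bar X_u)B_{u,s}$ up to an error $\lesssim\tau+|\eta_u|\sqrt\tau$. Their images by $\Lambda$ are thus $\lesssim r\sqrt\tau=q^2r^2$. For the second bound, write
\[
\Phi_s(Y_s)-\Phi_s(y)=\int_u^s\partial_y\Phi_s(Y_{s'})G_{s'}(Y_{s'})\big[\theta(s',\Phi_{s'}(Y_{s'}))-\theta(s',X_{s'})\big]ds'.
\]
The matrix $\partial_y\Phi_s(Y_{s'})G_{s'}(Y_{s'})$ differs from $\sigma(\bar X_u)$ by $\lesssim\sqrt\tau+|\eta_u|$, hence by less than $r$. So the image of the integral by $\Lambda$ is at most $Cra\tau$. This proves \eqref{displ}.

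Define the increment with frozen position,
\[
\Delta=\int_u^{u+\tau}G_s(y)\big[\theta(s,\Phi_s(y))-\theta(s,X_s)\big]ds.
\]
By \eqref{Lip} and the second bound in \eqref{displ},
\begin{equation}\label{err1}
|\eta_{u+\tau}-\eta_u-\Delta|\le C(a\tau)^2/(qr).
\end{equation}

In $\Delta$, replace $G_s(y)$ by $G_u$, the points $\Phi_s(y),X_s$ by $\Phi_u(y),X_u$, and then $w(\Phi_u(y))$ by $w(X_u)$. The first change has relative size $\lesssim|\eta_u|+\sqrt\tau$. The second has relative size $\lesssim q$, by \eqref{Lip} and \eqref{displ}. The third occurs only in the second phase and has relative size at most $C|\eta_u|/r$. So, up to an error $\lesssim qa\tau$, we obtain
\[
a\tau\,w(X_u)\,G_u\big[\Xi(\Phi_u(y))-\Xi(X_u)\big].
\]
Given the earlier steps, each of $\zeta(X_u)$ and $\zeta(\Phi_u(y))$ is uniform modulo $\Z^{d+1}$. The last expression therefore equals $\bar\Delta$, except with probability at most $Cq$. Also, $\Delta$ and $\bar\Delta$ change sign when all the signs of the step are reversed. Hence, conditionally on the earlier steps,
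\begin{equation}\label{err2}
\mathbf E[\Delta-\bar\Delta]=0,\qquad \mathbf E|\Delta-\bar\Delta|^2\lesssim q(a\tau)^2.
\end{equation}

By \eqref{variances}, the right-hand sides of \eqref{err1} add up to $\lesssim\eps^{1035}+\eps^{1386}$. By \eqref{err2}, the sums of $\Delta-\bar\Delta$ over regular steps form a martingale with second moment $\lesssim\eps^{2058}+\eps^{2060}$. By Doob's inequality it is likely that this martingale stays below $\frac12\eps^{1028}$ in norm. On that event the following holds.
\begin{itemize}
\item[(A)] At the end of any step, $|\eta-\bar\eta|\le\eps^{1028}$, provided that all steps so far began with $|\eta|\le2\eps^{989}$ and all the live ones were regular.
\end{itemize}

\medskip
\noindent\emph{4. Behaviour of the walk.}
We show that the following events are likely.
\begin{itemize}
\item[(B)] $|\bar\eta-\eta_{s_{k+1}}|\le\eps^{1023}$ during the first phase, and $|\bar\eta|\le\eps^{989}$ during the whole stage.
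\item[(C)] $|\mu_u\bar\eta_u|\ge\frac34\eps^{1027}$ at the start of every live step of the second phase.
\item[(D)] $|\bar\eta_{s_k}|\ge\eps^{991}$.
\end{itemize}
Event (B) is likely by Doob's inequality and \eqref{variances}. For the others we use a consequence of the Berry--Esseen theorem. If $\Sigma$ is a sum of independent uniform signs with real coefficients $c_i$, and $R$ is independent of $\Sigma$, then
\begin{equation}\label{BE}
\mathbf P(|\Sigma+R|\le\delta)\le C\big(\delta+\max_i|c_i|\big)\Big(\sum_ic_i^2\Big)^{-1/2}.
\end{equation}

For (D), choose a unit covector $e$ with $eG_0\ne0$, which is possible since $\sigma(\bar X_0)\neq0$. Then $|eG_u|\ge c>0$ on the stage. The full steps contribute to $e\bar\eta_{s_k}$ a sum with standard deviation $\approx\eps^{990}$ and coefficients $O(a\tau)$. By \eqref{BE}, (D) is likely.

For (C), let $u_0$ be the start of the first live step of a block. We have $\mu_0F_V(0)=(\lambda V)(\bar X_0)\ne0$ for some $V$, and $\mu_{u_0}$ is close to $\mu_0$. By Lemma \ref{L:Norris} and H\"older continuity, $|\mu_{u_0}G_s|\ge\frac12s_{k+1}^K$ on a subinterval of the first phase of length $s_{k+1}^{3K}$. The first phase thus contributes to $\mu_{u_0}\bar\eta_{u_0}$ a sum with standard deviation $\approx\eps^{1024}$. By \eqref{BE},
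\[
\mathbf P\big(|\mu_{u_0}\bar\eta_{u_0}|\le\eps^{1027}\big)\lesssim\eps^3.
\]
There are at most $\eps^{-2}$ such times $u_0$, so it is likely that none of these events occurs. For a later live step of the same block, starting at $u$,
\[
\mu_u\bar\eta_u-\mu_{u_0}\bar\eta_{u_0}=(\mu_u-\mu_{u_0})\bar\eta_u+\mu_{u_0}(\bar\eta_u-\bar\eta_{u_0}).
\]
On (B), the first term is $\lesssim\sqrt h\,\eps^{989}=\eps^{1030}$. The second term is a martingale within the block. On its live steps,
\[
|\mu_{u_0}G_u|\le|(\lambda\sigma)(\bar X_u)|+C|\mu_u-\mu_{u_0}|\lesssim\sqrt h.
\]
The variances of these martingales, summed over all blocks, are therefore $\lesssim h\eps^{1980}=\eps^{2062}$. By Doob's inequality it is likely that none of them exceeds $\eps^{1028}$ in absolute value. So (C) is likely.

\medskip
\noindent\emph{5. Conclusion.}
Suppose that (A)--(D) hold. If $|\eta-\bar\eta|\le\eps^{1028}$ at the start of a step, then (B) gives $|\eta|\le2\eps^{989}$. If the step is live, (B) and (C) also give \eqref{sep}. By (A) and induction over the steps, the bound $|\eta-\bar\eta|\le\eps^{1028}$ persists up to $s_k$. With (B) and (D), this yields
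\[
\eps_{k-1}^{1002}=\eps^{991.98}\le\tfrac12\eps^{991}\le|\eta_{s_k}|\le2\eps^{989}\le\eps^{988.02}=\eps_{k-1}^{998}.
\]
The total probability of failure is $\lesssim\eps$, uniformly in $\eta_{s_{k+1}}\in\mathcal S_k$. It is thus at most $\eps^{1/2}$ for large $k$.
\end{proof}

\subsection{From separation to non-existence}

\begin{proof}[Proof of Theorem \ref{T:neg}]
For $n\ge k_1$, let $X^n_s=\Phi_s(x+\eps_n^{1000}e_1)$ on $[t,s_{n+1}]$, and let $X^n$ solve \eqref{second} afterwards. Put $\eta^n_s=\Phi_s^{-1}(X_s^n)-x$, so that $\eta^n_{s_{n+1}}\in\mathcal S_n$.

The stages are independent under $\mathbf P$, and $\sum_k\eps_k^{1/2}<\infty$. Applying Lemma \ref{L:fund} stage after stage, we find for almost every $\omega\in\Omega_0$ an index $k$ such that
\[
\mathbf P\big(\eta^n_{s_k}\in\mathcal S_{k-1}\big)\ge1/2\qquad\text{for all }n\ge k.
\]
Fix a deterministic $k$ for which this holds on an event of $\P$-probability $c>0$. By Fubini's theorem, $\mathbf E\big[\P(\eta^n_{s_k}\in\mathcal S_{k-1})\big]\ge c/2$ for all $n\ge k$. By dominated convergence, there is a realization of $\theta$ for which $\eta^n_{s_k}$ does not tend to $0$ in $\P$-probability. We fix it. Since $\Phi_{s_k}$ is a homeomorphism, $X^n_{s_k}$ does not tend to $X_{s_k}$ in probability.

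Let $\mathbb Q$ be the equivalent probability under which $W=B-\int_t^\cdot\theta(s,X_s)\,ds$ is a Brownian motion on $[t,T]$. For some $\delta>0$ and along a subsequence,
\begin{equation}\label{apart}
\mathbb Q\big(|X^n_{s_k}-X_{s_k}|\ge\delta\big)\ge\delta.
\end{equation}
The process $X$ solves \eqref{loop} with the noise $W$. So does $X^n$, except that its initial point is $x+\eps_n^{1000}e_1$ and that $\theta(s,X_s)$ replaces $\theta(s,X^n_s)$ on $[0,s_{n+1}]$. Both errors vanish as $n\to\infty$. The coefficients are continuous with linear growth. Hence the laws of $(X^n,X,W)$ are tight, and any limit point consists of two solutions of \eqref{loop} driven by one Brownian motion in their joint filtration.

The event in \eqref{apart} is closed, so the inequality passes to the limit and pathwise uniqueness fails. By Lemma \ref{L:Girs} there is no strong solution. Finally, $\theta$ is smooth for $s>0$, so two solutions that agree at a positive rational time agree afterwards. If $t=0$, local uniqueness therefore fails as well.
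\end{proof}

\subsection{Constant rank and analytic coefficients}\label{S:class}

\begin{prop}\label{P:rank}
Let $\sigma$ have constant rank. If condition (i) of Theorem \ref{T:main} holds, then almost surely $\bar X_s$ is a leaf point for all $s\in[t,T[$. If it fails, then Hypothesis \ref{H:neg} holds. Consequently (i), (ii) and (iii) are equivalent.
\end{prop}

\begin{proof}
Let $n$ be the rank, and let $\mathcal I$ be the closed set where \eqref{Frob} holds.

Assume (i). Let $\mathcal R\subset\mathcal I$ be the set of points with $s<T$ from which the uncontrolled diffusion a.s.\ stays in $\mathcal I$ up to time $T$. By continuous dependence on the starting point, $\mathcal R$ is closed in $\{s<T\}$. By the Markov property at rational times, a diffusion started in $\mathcal R$ stays there before $T$. It remains to show that $\mathcal R$ consists of leaf points.

By the support theorem \cite{SV}, for constant $u_1,\dots,u_m$ the diffusion follows any compact piece of the forward integral curve of $A_0+\sum_ju_jA_j$ arbitrarily closely with positive probability. So these curves do not leave $\mathcal R$ before time $T$. Letting $u_j\to\pm\infty$ over times of order $1/|u_j|$, we see that $\mathcal R$ is also invariant under the local flows of $\pm A_j$, $j\ge1$.

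Take $\bar y\in\mathcal R$, and choose among $A_1,\dots,A_m$ a frame $E_1,\dots,E_n$ of $\mathcal D$ near $\bar y$. Along an integral curve of $A_i$ that lies in $\mathcal I$, each $[A_i,E_j]$ is a combination of the frame with continuous coefficients. The pull-backs of the frame by the flow thus satisfy a linear system, and their span is constant. In other words, the differential of the flow maps $\mathcal D$ onto $\mathcal D$ along such a curve. The map
\[
\Gamma(v_0,\dots,v_n)=e^{v_0A_0}e^{v_1E_1}\cdots e^{v_nE_n}(\bar y)
\]
is an embedding near $0$, and $\partial_{v_0}\Gamma=A_0$. For $v_0\ge0$ all the curves involved lie in $\mathcal R$, so $\partial_{v_j}\Gamma\in\mathcal D$ for $j\ge1$. Hence $\bar y$ is a leaf point.

Suppose now that (i) fails. Then $n\ge1$. The complement of $\mathcal I$ is covered by countably many open balls, on each of which some $\lambda\in C_c^\infty$ satisfies $\lambda\sigma=0$ and $\lambda[A_i,A_j]\ne0$ for some $i,j$. At some rational time $t_0\in[t,T[$, the point $\bar X_{t_0}$ lies in one of these balls with positive probability. This is Hypothesis \ref{H:neg} with $\nu=0$.

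Theorems \ref{T:pos} and \ref{T:neg} now give (i)$\Rightarrow$(ii) and (iii)$\Rightarrow$(i), and (ii)$\Rightarrow$(iii) is trivial.
\end{proof}

Let now $b$ and $\sigma$ be real analytic, with no condition on the rank. By Nagano's theorem \cite{Nagano}, $\R^{1+d}$ is partitioned into connected immersed analytic submanifolds, the \emph{leaves}, whose tangent space at each point is $\R A_0\oplus\operatorname{span}\mathcal V$.

\begin{thm}\label{T:analytic}
Let $b,\sigma$ be analytic and satisfy Hypothesis \ref{H:smooth}. Let $M$ be a leaf of dimension $n+1$. There is a set $\mathcal E\subset M$, a countable union of submanifolds of codimension at least two and of hypersurfaces tangent to $A_1,\dots,A_m$, such that the following holds.
\begin{enumerate}
\item Local uniqueness holds at every point of $M$ where $\sigma$ has rank $n$.
\item At every point of $M\setminus\mathcal E$ where $\sigma$ has rank less than $n$, local uniqueness fails, and some bounded H\"older $\theta$ admits no strong solution from that point.
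\item The uncontrolled diffusion, started in a relatively compact chart of $M$, a.s.\ meets $\mathcal E$ at no more than countably many times before leaving the chart.
\end{enumerate}
\end{thm}

\begin{proof}
On $M$ the rank of $\sigma$ is at most $n$, and the set where it equals $n$ is open. Its points are leaf points, which gives item 1.

For $j<n$, the subset of $M$ where the rank is $j$ is semianalytic. It is therefore a countable union of connected analytic submanifolds $N$ \cite{BM}. We put into $\mathcal E$ every $N$ of codimension at least two. If $N$ is a hypersurface, we add the set of its points at which $A_1,\dots,A_m$ are all tangent to it. This set is either $N$ or a countable union of submanifolds of lower dimension.

Let $\bar y\in N\setminus\mathcal E$. The rank is constant on $N$, and $\mathcal V$ spans a space of dimension $n>j$ at $\bar y$. So there is $\lambda\in C_c^\infty$ with $\lambda\sigma=0$ on $N$ near $\bar y$, and with $(\lambda V)(\bar y)\ne0$ for some $V\in\mathcal V$. By Lemma \ref{L:inv}, the diffusion started at $\bar y$ stays for a positive time in a small neighbourhood of $\bar y$ in $M$.

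If $N$ is open in $M$, then $j\ge1$, since otherwise all of $\mathcal V$ would vanish on $N$. Hypothesis \ref{H:neg} then holds with $\nu=0$ and $t_0=t$. If $N$ is a hypersurface, let $\phi$ extend a local defining function of $N$ in $M$. Then $|\lambda\sigma|\le C|\phi|$ on $M$ near $\bar y$, and $(\partial_y\phi\,\sigma)(\bar y)\ne0$ because $\bar y\notin\mathcal E$. So Hypothesis \ref{H:neg} holds with $\nu=1$. In both cases Theorem \ref{T:neg} gives item 2.

For item 3, let $K$ be a compact part of one of the submanifolds forming $\mathcal E$, lying in the chart and not containing the starting point. Away from that point, the expected occupation measure of the killed diffusion is annihilated by the adjoint of $A_0+\frac12\sum_jA_j^2$. The brackets span the tangent space of $M$, so by H\"ormander's theorem \cite{Hormander} this measure has a bounded density near $K$.

In codimension at least two, let $K_\delta$ be the $\delta$-neighbourhood of $K$. For a tangent hypersurface $\{\phi=0\}$, let $K_\delta$ be the part of a fixed small neighbourhood of $K$ where $|\phi|\le\delta^2$. In this case $|A_j\phi|\le C|\phi|$ for $j\ge1$. By Gronwall's lemma, the stopped process $\phi(\bar X)$ started from $K$ is then $O(s)$ in $L^2$ after a time $s$. In both cases $K_\delta$ has volume $O(\delta^2)$, and from any point of $K$ the diffusion spends a mean time at least $c\delta^2$ in $K_\delta$ during the next $\delta^2$ units of time. By the strong Markov property, the mean number of successive visits to $K$ spaced at least $\delta^2$ apart is bounded as $\delta\to0$. So $K$ is visited finitely often. Countably many such sets cover the part of $\mathcal E$ in the chart, apart from the starting point.
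\end{proof}

\begin{rem}
The set $\mathcal E$ cannot be omitted. Take $d=m=1$, $b=0$ and $\sigma(s,y)=s$. The only leaf is $\R^2$, and the rank drops on $\{s=0\}$. From time $0$, the clock $u=s^3/3$ turns \eqref{loop} into an equation with additive noise and a drift bounded by $Cu^{-1/3}$. This drift lies locally in $L^{5/2}_uL^6_y$, so it satisfies the Krylov--R\"ockner condition $\frac16+\frac2{5/2}<1$ for pathwise uniqueness \cite{KR}. Thus local uniqueness holds on $\{s=0\}$.
\end{rem}

\section{Application to game theory}\label{S:game}

The two propositions below show that (iv) is equivalent to (i)--(iii). Neither requires constant rank. The first combines (ii) with the argument of \cite{HL}.

\begin{prop}\label{P:game}
If (ii) holds, every game has a strong saddle point.
\end{prop}

\begin{proof}
The function $F(s,y,\zeta)=\inf_{u_2}\sup_{u_1}(\zeta\vartheta+l)$ is Borel, uniformly Lipschitz in the row vector $\zeta\in\R^m$, and bounded at $\zeta=0$. For such $F$ and bounded Borel $g$, the backward equation
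\begin{equation}\label{BSDE}
Y_s=g(X_T)+\int_s^TF(s',X_{s'},\zeta_{s'})\,ds'-\int_s^T\zeta_{s'}\,dB_{s'}
\end{equation}
has a unique square integrable solution adapted to $B$. Moreover $\zeta_s=p(s,X_s)\sigma(s,X_s)$ almost everywhere, for a Borel function $p$ \cite[Theorems 2.1 and 4.1]{EPQ}. The number $Y_t$ is deterministic.

By Isaacs' condition and continuity in the controls, there are Borel maps $\hat z_i(s,y,p)$ that form a saddle point of $H_{CV}(s,y,p,\cdot,\cdot)$ \cite[Proposition 3.19]{CR}. Put $z_i^\star(s,y)=\hat z_i(s,y,p(s,y))$.

Let $y$ solve \eqref{state} for any progressively measurable controls $u_1,u_2$. Then $B=W+\int_t^\cdot\vartheta\,ds$ is a Brownian motion under an equivalent probability, and $y$ is the uncontrolled diffusion driven by $B$. Writing $p_s=p(s,y(s))$, we get from \eqref{BSDE}
\begin{equation}\label{identity}
\int_t^Tl\,ds+g(y(T))=Y_t+\int_t^T\big[H_{CV}(s,y,p_s,u_1,u_2)-H(s,y,p_s)\big]ds+\int_t^T\zeta_s\,dW_s.
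\end{equation}
The Girsanov density is square integrable, so $\E(\int_t^T|\zeta_s|^2ds)^{1/2}<\infty$ under the original probability. The last term is therefore centred. The integrand in brackets is nonnegative when Player 1 uses $z_1^\star$, and nonpositive when Player 2 uses $z_2^\star$. Hence
\[
J(z_1,z_2^\star)\le Y_t=J(z_1^\star,z_2^\star)\le J(z_1^\star,z_2).
\]
By (ii), this saddle point is strong.
\end{proof}

For the converse we penalize the distance to a feedback that has no strong solution, a device used for control problems in \cite{WZ}. A weight in time makes the cost smooth.

\begin{prop}\label{P:nogame}
Under Hypothesis \ref{H:neg} there is a game with $C^\infty$ data such that $v\equiv0$ solves \eqref{BI} and no saddle point is strong.
\end{prop}

\begin{proof}
Take $\theta$ from Theorem \ref{T:neg}. Choose smooth functions $\varrho_n\ge0$ with compact supports in $\R\setminus\{t_0\}$, whose positivity sets cover $\R\setminus\{t_0\}$. Put $\varrho=\sum_nc_n\varrho_n$, where $c_n>0$ decreases so fast that the series for $\varrho$, $\varrho\theta$ and $\varrho|\theta|^2$ converge uniformly with all their derivatives. Let $U_1=U_2$ be the closed unit ball of $\R^m$, and set
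\begin{equation}\label{example}
\vartheta=u_1+u_2,\qquad l=\varrho(s)\,|u_2-\theta(s,y)|^2-|u_1|^2,\qquad g=0.
\end{equation}
These data are smooth. Isaacs' condition holds because the controls are separated. Since $H(s,y,0)=0$, the function $v\equiv0$ solves \eqref{BI}.

If $(z_1^\star,z_2^\star)$ is a saddle point, then
\[
0\le J(0,z_2^\star)\le J(z_1^\star,z_2^\star)\le J(z_1^\star,\theta)\le0.
\]
The laws of the state under different feedbacks are all equivalent. So $z_1^\star=0$ and $z_2^\star=\theta$ along the state process, almost everywhere in time and almost surely. A strong solution of the closed-loop equation would thus be a strong solution of \eqref{loop}, and there is none.
\end{proof}

\begin{rem}
The game \eqref{example} satisfies every assumption of \cite[Theorem 3.23]{CR} except the strong solvability in Hypothesis 3.5 of that paper. No smoothness of the data or of the value function can therefore replace that hypothesis.
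\end{rem}

\section{The case of control theory}\label{S:control}

We now drop Player 1 and allow open-loop controls. An \emph{admissible pair} consists of a $U_2$-valued process $u$ and a solution $y$ of \eqref{state}, both progressively measurable for the augmented filtration of $W$. Statement (v) of Theorem \ref{T:main} means that the cost \eqref{payoff} attains its infimum over admissible pairs.

\begin{prop}\label{P:control}
If (ii) holds, every control problem has an optimal admissible pair. Under Hypothesis \ref{H:neg}, some control problem with $C^\infty$ data, for which $v\equiv0$ solves \eqref{BI}, has none.
\end{prop}

\begin{proof}
By \eqref{identity}, every admissible pair costs at least $Y_t$. Under (ii), the feedback $z_2^\star$ and its strong solution form an admissible pair of cost $Y_t$.

For the second claim take \eqref{example} with $U_1=\{0\}$. The feedback $\theta\mathbf 1_{\{s\ge t_0+\delta\}}$ is bounded and Lipschitz in space. It gives an admissible pair of cost at most $\delta\sup\varrho$, so the infimum is $0$. A pair of cost $0$ would satisfy $u(s)=\theta(s,y(s))$ almost everywhere. Then $y$ would be a strong solution of \eqref{loop}, which Theorem \ref{T:neg} excludes.
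\end{proof}

Propositions \ref{P:rank}, \ref{P:game}, \ref{P:nogame} and \ref{P:control} together prove Theorem \ref{T:main}.

\begin{thebibliography}{99}
\small
\bibitem{BM} E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67 (1988), 5--42.
\bibitem{CdR} P.-E. Chaudru de Raynal. Strong existence and uniqueness for degenerate SDE with H\"older drift. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 53 (2017), 259--286.
\bibitem{CHM} P.-E. Chaudru de Raynal, I. Honor\'e and S. Menozzi. Strong regularization by Brownian noise propagating through a weak H\"ormander structure. arXiv:1810.12225.
\bibitem{CH} Z. Chen and Z. Hao. Strong well-posedness of kinetic SDEs with spatially $1/2$-H\"older drifts. arXiv:2612.34720.
\bibitem{Cherny} A. S. Cherny. On the uniqueness in law and the pathwise uniqueness for stochastic differential equations. \emph{Theory Probab. Appl.} 46 (2002), 406--419.
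\bibitem{CR} C. Ciccarella and F. Russo. Verification theorem related to a zero sum stochastic differential game, based on a chain rule for non-smooth functions. arXiv preprint (2024), version of September 2025.
\bibitem{CoxR} A. M. G. Cox and B. A. Robinson. SDEs with no strong solution arising from a problem of stochastic control. arXiv:2205.02519.
\bibitem{EPQ} N. El Karoui, S. Peng and M.-C. Quenez. Backward stochastic differential equations in finance. \emph{Math. Finance} 7 (1997), 1--71.
\bibitem{Friedman} A. Friedman. Stochastic differential games. \emph{J. Differential Equations} 11 (1972), 79--108.
\bibitem{FH} P. K. Friz and M. Hairer. \emph{A Course on Rough Paths}, 2nd ed. Springer, 2020.
\bibitem{HP} M. Hairer and N. S. Pillai. Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. \emph{Ann. Probab.} 41 (2013), 2544--2598.
\bibitem{HL} S. Hamad\`ene and J.-P. Lepeltier. Zero-sum stochastic differential games and backward equations. \emph{Systems Control Lett.} 24 (1995), 259--263.
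\bibitem{Hermann} R. Hermann. The differential geometry of foliations, II. \emph{J. Math. Mech.} 11 (1962), 303--315.
\bibitem{HR} E. Hess-Childs and K. Rowan. Sharp pathwise nonuniqueness for additive SDEs. arXiv:2604.23883.
\bibitem{Hormander} L. H\"ormander. Hypoelliptic second order differential equations. \emph{Acta Math.} 119 (1967), 147--171.
\bibitem{KS} I. Karatzas and S. E. Shreve. \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.
\bibitem{KR} N. V. Krylov and M. R\"ockner. Strong solutions of stochastic equations with singular time dependent drift. \emph{Probab. Theory Related Fields} 131 (2005), 154--196.
\bibitem{Kunita} H. Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
\bibitem{LST} G. Leobacher, M. Sz\"olgyenyi and S. Thonhauser. On the existence of solutions of a class of SDEs with discontinuous drift and singular diffusion. \emph{Electron. Commun. Probab.} 20 (2015), no. 6.
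\bibitem{LZ} D. Luo and G. Zhao. Strong solvability and its failure for critical SDEs. arXiv:2610.41128.
\bibitem{Nagano} T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. \emph{J. Math. Soc. Japan} 18 (1966), 398--404.
\bibitem{SV} D. W. Stroock and S. R. S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol. III (1972), 333--359.
\bibitem{Tsirelson} B. S. Tsirelson. An example of a stochastic differential equation having no strong solution. \emph{Theory Probab. Appl.} 20 (1975), 416--418.
\bibitem{V81} A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR-Sb.} 39 (1981), 387--403.
\bibitem{V82} A. Yu. Veretennikov. On the criteria for existence of a strong solution of a stochastic equation. \emph{Theory Probab. Appl.} 27 (1982), 441--449.
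\bibitem{V84} A. Yu. Veretennikov. On stochastic equations with degenerate diffusion with respect to some of the variables. \emph{Math. USSR-Izv.} 22 (1984), 173--180.
\bibitem{WZ} H. Wang and J. Zhang. Forward backward SDEs in weak formulation. arXiv:1712.08982.
\bibitem{Zvonkin} A. K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. \emph{Math. USSR-Sb.} 22 (1974), 129--149.
\end{thebibliography}

\end{document}
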